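# Convergence rates of parameter estimation for Gamma and Beta mixtures with arbitrary mixing measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the joint distribution of shape and rate in a Gamma mixture can be recovered from univariate data, with no bound on the number of components and no smoothness assumption. On a compact rectangle of parameters, all mixing measures are identifiable if and only if the range of the shape is shorter than one. On a wider rectangle, the data determine exactly an explicit canonical form of the mixing measure. In both cases (under a margin condition in the second), the minimax rate in $W_1$ is $(\log n)^{-1/2}$, and maximum likelihood attains it. For Beta mixtures ($m=2$) and their $m$-parameter extensions, the minimax rate is $(\log n\log\log n)^{-1/m}$. Among exponential families whose sufficient statistics have rational derivatives, a partial differential equation for the kernel is the only obstruction to identifiability on small parameter sets.

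*Key words and phrases.* Mixture models, weak identifiability, Wasserstein distances, minimax bounds, nonparametric maximum likelihood, harmonic measure.

## 1. Introduction

Gamma mixtures in which both shape and rate vary are a standard model for positive data, and Beta mixtures play the same role on the unit interval. They are often fitted without a bound on the number of components, for example under a Dirichlet process prior [9]. The unknown is then a distribution in the plane, while the data have a distribution on the line. This paper determines when the first can be recovered from the second, and how fast.

Much is known when a single type of parameter varies. Identifiability goes back to Teicher [17]. Rates are available for location mixtures [6, 7, 15], for location mixtures with a common unknown scale [2], and for one-parameter Gamma mixtures [16]. Mixtures of a multiparameter exponential family are identifiable when the sufficient statistic fills an open set [3], but for the Gamma and Beta families it only traces a curve.

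When both parameters vary, finite Gamma mixtures are identifiable [18]. Ho and Nguyen [10] found that estimation rates in finite mixtures are governed by identities satisfied by the kernel. For the Gaussian kernel this is the heat equation. For the Gamma density $f(x|a,b)=b^ax^{a-1}e^{-bx}/\Gamma(a)$ it is

$$\frac{\partial f}{\partial b}(x|a,b)=\frac ab f(x|a,b)-\frac ab f(x|a+1,b).\tag{1}$$

Their upper bounds need a known bound on the number of components, and the rates they quote for the unbounded case all concern location mixtures. Recently, Le et al. [11] showed that differential identities destroy the identifiability of infinite mixtures for many kernels. They left open how to constrain the mixing measure so as to restore estimation. Nguyen and Nguyen [14] study support constraints that restore identifiability for the Gaussian kernel.

Our starting point is that the two identities differ in kind. The heat equation acts in every neighborhood of a parameter value, whereas (1) needs room for a unit shift of the shape. We prove that (1) accounts for all the nonidentifiability of Gamma mixtures, and we find the exact rate at which the rest can be estimated. We know of no earlier minimax rate for an unrestricted multiparameter mixing measure observed through univariate data.

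### 1.1. Main results for Gamma mixtures

Let $\Theta=[\underline a,\overline a]\times[\underline b,\overline b]\subset(0,\infty)^2$ have nonempty interior, and let $\mathcal P(\Theta)$ be the set of all probability measures on $\Theta$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $p_G=\int f(\cdot|\theta)\,G(d\theta)$. We call $\mathcal P(\Theta)$ *identifiable* if $G\mapsto p_G$ is injective on it.

Integrating $\partial_t(x^{a-1}e^{-tx})=-x^ae^{-tx}$ over $[b,\overline b]$ gives an integral form of (1):

$$f(x|a,b)=(b/\overline b)^a f(x|a,\overline b)+\int_b^{\overline b}\frac{ab^a}{t^{a+1}}\,f(x|a+1,t)\,dt.\tag{2}$$

The weights on the right are nonnegative and have total mass one. Put

$$\Theta^*=\{(a,b)\in\Theta:\ a>\overline a-1\ \text{ or }\ b=\overline b\}.$$

Let $\mathsf K$ be the Markov kernel that fixes the points of $\Theta^*$ and moves every other point according to the weights in (2). After $J=\lfloor\overline a-\underline a\rfloor$ steps, every point has reached $\Theta^*$. We call $G^*=G\mathsf K^J$ the *canonical form* of $G$. It is carried by $\Theta^*$ and satisfies $p_{G^*}=p_G$. If $\overline a-\underline a<1$, then $G^*=G$.

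**Theorem 1.1** (Identifiability). *Let $G,G'\in\mathcal P(\Theta)$.*

(a) *$p_G=p_{G'}$ if and only if $G^*=G'^*$. In particular, $\mathcal P(\Theta)$ is identifiable if and only if $\overline a-\underline a<1$.*

(b) *For every rectangle $\Theta$, if $G$ and $G'$ are carried by countable sets and $p_G=p_{G'}$, then $G=G'$.*

If $\overline a-\underline a<1$, let $\mathcal G=\mathcal P(\Theta)$. Otherwise fix $M\ge4$, write $d(a)=\operatorname{dist}(a-\overline a,\mathbb Z)$, and let $\mathcal G$ consist of the $G\in\mathcal P(\Theta)$ such that

$$G\{(a,b):d(a)\le t\}\le Mt\qquad\text{for all }t>0.\tag{3}$$

This margin condition holds for some $M$ whenever the shape has a bounded density. Let $\widehat G_n$ be any maximum likelihood estimate (MLE) over the whole of $\mathcal P(\Theta)$.

**Theorem 1.2** (Gamma mixtures). *There are $c,C>0$, depending only on $\Theta$ and $M$, such that the following hold for all large $n$.*

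(a) (*Minimax lower bound.*) *With the infimum taken over all estimators,*
$$\inf_{\widetilde G_n}\ \sup_{G\in\mathcal G}E_{p_G}W_1(\widetilde G_n,G^*)\ge c(\log n)^{-1/2}.$$

(b) (*Maximum likelihood estimation.*)
$$\sup_{G\in\mathcal G}E_{p_G}W_1(\widehat G_n^*,G^*)\le C(\log n)^{-1/2}.$$

(c) (*Finite mixtures.*) *If $\overline a-\underline a<1$ and the true measure $G_0$ has finite support, then for some $C_0=C_0(\Theta,G_0)$,*
$$\mathbb P\big(W_2(\widehat G_n,G_0)>C_0(\log^3n/n)^{1/4}\big)\le 1/n.$$

The rate in (a) and (b) is that of Gaussian deconvolution with known variance under moment conditions [6], although here the unknown has twice the dimension of the data. By (c), the same estimator attains the usual over-fitted rate $n^{-1/4}$, up to a logarithm, although it may use any number of components. Adaptation of this kind is known for Gaussian location and Poisson mixtures [20].

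The second dimension is recovered by analytic continuation. Continuing $p_G$ around the origin $k$ times multiplies each kernel by $e^{2\pi\mathrm ika}$. The winding number thus serves as a Fourier variable for the shape, while $x$ remains a Laplace variable for the rate. Roughly, the sample resolves shape frequency $R_1$ together with rate frequency $R_2$ when $R_1R_2\lesssim\log n$.

### 1.2. Results for other kernel classes

Beta mixtures are identifiable on a rectangle exactly when one of its sides is shorter than one. Their minimax rate is $(\log n\log\log n)^{-1/2}$. We prove this for an $m$-parameter extension of the Beta family, where the exponent is $1/m$. Hence mixing measures of arbitrarily high dimension can be estimated from univariate data.

We also treat every exponential family on an interval whose sufficient statistics have rational derivatives. Either the kernel satisfies a linear partial differential equation in its parameters, or all mixing measures on sufficiently small parameter sets are identifiable. Within this class, this is a converse to the obstruction studied in [11].

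*Practical implications.* If the shape ranges over an interval of length one or more, the likelihood depends on $G$ only through $G^*$. Any other feature of a fitted mixing measure comes from the prior, the algorithm or a discreteness assumption. The canonical form is easy to simulate from (2) and is the natural object to report. The worst-case rates are logarithmic, so only coarse features are reliable unless the truth has further structure.

*Paper organization.* Section 2 proves the Gamma theorems from a set of identifiability bounds. Section 3 states the results for other kernels. Section 4 contains the remaining proofs.

*Notation.* $V$, $h$ and $W_r$ denote the total variation, Hellinger and Wasserstein distances, with $V\le\sqrt2\,h$. For a signed measure $\sigma$, we write $p_\sigma=\int f(\cdot|\theta)\,d\sigma$ and $\|\sigma\|=|\sigma|(\Theta)$. Constants $c,C$, and those implicit in $\lesssim$, may change from line to line and depend only on the model unless stated otherwise. $O(L^{-\infty})$ means bounded by $C_qL^{-q}$ for every $q$. On lattice points and frequencies, $|\cdot|$ is the maximum norm.

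## 2. Proof of main results for Gamma mixtures

To a signed measure $\sigma$ on $\Theta$ we associate $\mu=b^a\Gamma(a)^{-1}\sigma$. Then $\|\mu\|\asymp\|\sigma\|$ and

$$xp_\sigma(x)=\int x^ae^{-bx}\,d\mu(a,b).\tag{4}$$

### 2.1. On the canonical form

**Proof of Theorem 1.1.** Let $\mu_j$ be the image of $(\overline b-b)^j\mu/j!$ under $(a,b)\mapsto a+j$. Then $\nu=\sum_{j\ge0}\mu_j$ is a finite signed measure. Expanding $e^{(\overline b-b)x}$ in (4) gives
$$xe^{\overline bx}p_\sigma(x)=\int x^\lambda\,\nu(d\lambda),\qquad x>0.$$
By uniqueness of Laplace transforms, $p_\sigma=0$ if and only if $\nu=0$.

(a) Suppose $p_G=p_{G'}$, and take $\sigma=G^*-G'^*$, which is carried by $\Theta^*$. Then $\mu_0$ is carried by $(0,\overline a]$, and $\mu_j$ by $(\overline a+j-1,\overline a+j]$ for $j\ge1$. These sets are disjoint, so every $\mu_j$ vanishes. Thus $\mu$ annihilates all polynomials in $(a,b)$, and $\sigma=0$. The converse follows from $p_{G^*}=p_G$. If $\overline a-\underline a\ge1$, the point mass at $(\underline a,\underline b)$ differs from its canonical form, so identifiability fails.

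(b) Suppose $\sigma=G-G'\neq0$. Restricting $\sigma$ to the shapes in a coset $a_0+\mathbb Z$ restricts $\nu$ to that coset, and so preserves the equation $p_\sigma=0$. We may therefore assume $\mu=\sum_{j=0}^l\delta_{a_0+j}\otimes\beta_j$, with each $\beta_j$ purely atomic and $\beta_l\ne0$. Then
$$\int e^{-bx}d\beta_l(b)=-\sum_{j<l}x^{j-l}\int e^{-bx}d\beta_j(b).$$
The right side is the Laplace transform of a sum of iterated integrals of the $\beta_j$, which is a function. Hence $\beta_l$ is absolutely continuous, a contradiction. $\square$

It follows that, for bounded measurable $\phi$, the functional $\int\phi\,dG$ is identified exactly when $\mathsf K\phi=\phi$. For example, $G$ and $G^*$ give the same law to the shape modulo one.

### 2.2. Discussion of conditions in Theorem 1.2

Some restriction on large rates is necessary. For any $a<a'$, the density $f(\cdot|a,b)$ is a mixture of the densities $f(\cdot|a',t)$ over $t\in(b,\infty)$; see [8] for $a'=1$. So identifiability fails with unrestricted rates, however short the range of shapes.

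On a wide rectangle, condition (3) cannot simply be dropped. For $b<\overline b$, the point masses at $(\overline a-1,b)$ and $(\overline a-1+\varepsilon,b)$ have mixture densities that merge as $\varepsilon\downarrow0$, while their canonical forms stay apart. The condition is imposed on the truth only, and the estimator does not use $M$.

### 2.3. Sharp identifiability bounds

**Proposition 2.1.** *The following hold for all large $L$.*

(a) *There are $G,G'\in\mathcal G$, equal to their canonical forms, with $V(p_G,p_{G'})\le e^{-L}$ and $W_1(G,G')\ge cL^{-1/2}$.*

(b) *If $G\in\mathcal G$, $G'\in\mathcal P(\Theta)$ and $V(p_G,p_{G'})\le e^{-L}$, then $W_1(G^*,G'^*)\le CL^{-1/2}$.*

Part (b) bounds a Laplace transform in two variables through its values on the curve $(u,e^u)$. For polynomials in two variables, Coman and Poletsky [5] studied the analogous question.

The next bound is stated for any exponential family

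$$f(x|\theta)=Z(\theta)^{-1}f_0(x)e^{\theta\cdot T(x)},\qquad\theta\in\mathbb R^m,\tag{5}$$

on an open interval, with $f_0>0$ and $T$ continuous. Let $\mathcal N$ be the interior of the natural parameter space. Call a compact convex set $\Theta\subset\mathcal N$ *determining* if it has an open neighborhood $O\subset\mathcal N$ with the following property: a compactly supported Schwartz distribution on $O$ that annihilates $\theta\mapsto e^{\theta\cdot T(x)}$ for every $x$ is zero.

**Proposition 2.2.** (a) *If $\Theta$ is determining and $G_0\in\mathcal P(\Theta)$ has finite support, then*
$$V(p_G,p_{G_0})\ge c(\Theta,G_0)\,W_2^2(G,G_0)\qquad\text{for all }G\in\mathcal P(\Theta).$$

(b) *For the Gamma family, a rectangle with $\overline a-\underline a<1$ is determining.*

Both propositions are proved in Section 4.

### 2.4. Proof of Theorem 1.2

(a) Take $G,G'$ from Proposition 2.1(a) with $L=\log(2n)$. The laws of the two samples are at total variation distance at most $1/2$. By Le Cam's two-point argument, every estimator has risk at least $W_1(G,G')/4$ at one of the two.

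(b), (c) Let $\tilde f(s|\theta)$ be the kernel density after the change of variable $x=\log(1+e^s)$, $s\in\mathbb R$. This leaves $V$ and $h$ unchanged.

**Lemma 2.1.** *For large $L$ there are a linear space $E_L$ of dimension at most $CL\log L$ and functions $\tilde f_L(\cdot|\theta)\in E_L$, continuous in $\theta\in\Theta$, such that $\tilde f(\cdot|\theta)-\tilde f_L(\cdot|\theta)$ has $L^1$ and $L^\infty$ norms at most $e^{-L}$. The Hellinger bracketing entropy of $\{p_G:G\in\mathcal P(\Theta)\}$ satisfies $H_B(u)\le C\log^3(e/u)$ for $0<u\le1$.*

*Proof.* As $\operatorname{Re}s\to-\infty$ we have the analytic expansion $\log x=s+O(e^s)$, and as $\operatorname{Re}s\to+\infty$ we have $x=s+O(e^{-s})$. Hence, for small $c$, the kernel $\tilde f(\cdot|\theta)$ extends analytically to $\{|\operatorname{Im}s|<c(1+|\operatorname{Re}s|)\}$. It is bounded there by $Ce^{-c|s|}$, uniformly in $\theta$.

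This region contains a disc of radius $c'(1+|s|)$ about each real $s$. Partition $[-CL,CL]$ into $O(\log L)$ intervals, each within half the radius of the center of such a disc. On each interval let $\tilde f_L$ be the Taylor polynomial of degree $\lceil CL\rceil$ at that center, and set $\tilde f_L=0$ elsewhere. Cauchy's estimates prove the first claim.

Put $\varepsilon=3e^{-L}$. Covering a bounded ball of $E_L$ shows that the transformed mixtures have a uniform $\varepsilon$-net of log-cardinality $O(L^3)$. A net point $g$ gives the bracket $[(g-\varepsilon)_+,\min\{(g+\varepsilon)_+,Ce^{-c|s|}\}]$. Its $L^1$ width is $O(\varepsilon L)$, so its Hellinger width is $O(\varepsilon^{1/3})$. $\square$

We use the following consequence of Theorem 7.4 of [19], in which $c_*$ is a universal constant. Suppose that $\Psi(\delta)\ge\max\{\delta,\int_0^\delta H_B(u)^{1/2}du\}$, that $\Psi(\delta)/\delta^2$ is nonincreasing, and that $\sqrt n\,\delta_n^2\ge c_*\Psi(\delta_n)$. Then
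$$\mathbb P\big(h(p_{\widehat G_n},p_G)>\delta_n\big)\le c_*\exp(-n\delta_n^2/c_*^2).$$

By Lemma 2.1 we may take $\Psi(\delta)=C\delta\log^{3/2}(e/\delta)$. So, uniformly in $G$, we have $V(p_{\widehat G_n},p_G)\le C(\log^3n/n)^{1/2}$ with probability at least $1-1/n$. Part (b) follows from Proposition 2.1(b) with $L=\frac13\log n$, since $W_1$ is bounded. Part (c) follows from Proposition 2.2. $\square$

## 3. Beta mixtures and other exponential families

Let $m\ge2$. Put $x_1=0$ and $x_2=1$, and fix distinct real numbers $x_3,\dots,x_m$ outside $[0,1]$. Consider

$$f(x|\theta)=Z(\theta)^{-1}\prod_{j=1}^m|x-x_j|^{\theta_j-1},\qquad0<x<1.\tag{6}$$

This is the Beta family for $m=2$ and the Gauss hypergeometric family for $m=3$. Let $\Theta=I_1\times\dots\times I_m$ be a product of nondegenerate compact intervals, with $I_1,I_2\subset(0,\infty)$.

**Theorem 3.1** (Beta-type mixtures). *$\mathcal P(\Theta)$ is identifiable if and only if at most one $I_j$ has length one or more. In that case,*
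$$\inf_{\widetilde G_n}\sup_{G\in\mathcal P(\Theta)}E_{p_G}W_1(\widetilde G_n,G)\asymp(\log n\,\log\log n)^{-1/m}.$$
*The MLE attains this rate. It also satisfies the bound of Theorem 1.2(c) at every finitely supported $G_0$.*

That Beta mixtures can fail to be identifiable is classical [1]. The new parts are the positive statement and the rate.

Now consider any family (5) with $\mathcal N\ne\emptyset$ for which $T_1',\dots,T_m'$ are linearly independent rational functions. Let $d_0$ be the dimension of the space of $v\in\mathbb R^m$ such that $v\cdot T$ is itself rational.

**Theorem 3.2** (A dichotomy). *The following are equivalent.*

(i) *$d_0\le1$.*

(ii) *For some $\varepsilon>0$, every compact convex $\Theta\subset\mathcal N$ of diameter at most $\varepsilon$ is determining.*

(iii) *$\mathcal P(\Theta)$ is identifiable for some compact $\Theta\subset\mathcal N$ with nonempty interior.*

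(iv) *At each $\theta\in\mathcal N$, the derivatives $\partial_\theta^\alpha f(\cdot|\theta)$ of all orders $|\alpha|\ge0$ are linearly independent.*

The Beta family has $d_0=0$. The Gamma family and the three-parameter kernel $x^{a-1}(1-x)^{b-1}e^{-tx}$ have $d_0=1$. The Gaussian and inverse Gaussian families have $d_0=2$. Whenever $d_0\le1$, Proposition 2.2(a) applies on small parameter sets. We do not determine the minimax rate in this generality.

## 4. Proofs of other propositions and theorems

We use a standard smoothing device. Suppose $\psi$ has supremum norm and Lipschitz constant $O(1)$ on a compact set $\Theta\subset\mathbb R^m$. Then, for $R\ge1$,

$$\psi(\theta)=\int_{|\xi|\le R}e^{\mathrm i\xi\cdot\theta}\gamma(\xi)\,d\xi+O(1/R)\quad\text{on }\Theta,\qquad\text{with }|\gamma|\le C.\tag{7}$$

To see this, extend $\psi$ to a compactly supported Lipschitz function. Then convolve it with $R^mK(R\,\cdot)$, where $K$ is a Schwartz function of integral one whose Fourier transform is supported in $[-1,1]^m$.

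### 4.1. Proofs for Gamma mixtures

**Proof of Proposition 2.1.** Steps 1–3 prove (a), and Steps 4–6 prove (b).

*Step 1.* Let $I=[\underline a,\overline a]$ if $\overline a-\underline a<1$, and $I=[\overline a-\frac34,\overline a-\frac14]$ otherwise. Every probability measure on $I\times[\underline b,\overline b]$ lies in $\mathcal G$ and equals its canonical form.

For a large integer $R$, let $a_1<\dots<a_R$ be equally spaced from one end of $I$ to the other. Put $\omega=\pi/(\overline b-\underline b)$ and
$$\beta(b)=\sin^{4R}(\omega(b-\underline b)),\qquad b\in[\underline b,\overline b].$$
This is a trigonometric polynomial of degree $2R$ in the variable $2\omega(b-\underline b)$. Its $4R+1$ Fourier coefficients all have modulus at least $2^{-4R}$. For real coefficients $c_{lj}$, define
$$P_l=\sum_{j=2R+1}^{3R}c_{lj}\beta^{(j)},\qquad\mu=\sum_{l=1}^R\delta_{a_l}\otimes P_l(b)\,db,\qquad\sigma=\Gamma(a)b^{-a}\mu.$$
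Since $\beta$ vanishes to order $4R$ at both endpoints, integration by parts gives

$$p_\sigma(x)=\Big(\int_{\underline b}^{\overline b}\beta(b)e^{-bx}db\Big)\sum_{l,j}c_{lj}x^{\lambda_{lj}},\qquad\lambda_{lj}=a_l+j-1.\tag{8}$$

Let $N=R^2-2$. Impose the conditions $\sigma(\Theta)=0$ and $\sum c_{lj}\lambda_{lj}^s=0$ for $s=0,\dots,N-1$. These are $R^2-1$ homogeneous equations in $R^2$ unknowns, so there is a nonzero solution.

Write $A_l(y)=\sum_jc_{lj}y^j$. Reading off the Fourier coefficients of $P_l$ gives $|A_l(2\mathrm i\omega k)|\le C2^{4R}\|P_l\|_1$ for $|k|\le2R$. Lagrange interpolation at these points yields

$$\sum_{l,j}|c_{lj}|\le e^{CR\log R}\|\mu\|.\tag{9}$$

In particular $\sigma\ne0$. Normalize so that $\|\sigma\|=2$, and set $G=\sigma^+$ and $G'=\sigma^-$.

*Step 2.* All the $\lambda_{lj}$ lie in $[\lambda_0,\lambda_0+R]$, where $\lambda_0=a_1+2R$. On this interval, the Taylor polynomial of $\lambda\mapsto x^\lambda$ of degree $N-1$ at $\lambda_0$ has error at most
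$$\frac{(R|\log x|)^N}{N!}\max_\lambda x^\lambda\le2^{-N}e^{2R|\log x|}\max_\lambda x^\lambda\le2^{-N}\max\{1,x^{5R+\overline a}\}.$$
The coefficients $c_{lj}$ annihilate this polynomial. The first factor in (8) is at most $Ce^{-\underline bx}$. Integrating in $x$ and using (9), we get
$$V(p_G,p_{G'})\le2^{-N}e^{CR\log R}\le e^{-R^2/2}.$$

*Step 3.* The de la Vallée Poussin kernel of order $2R$ is even, has norm at most 3 and degree at most $4R$, and reproduces trigonometric polynomials of degree $2R$. Let $\psi_l$ be its periodic convolution with $\operatorname{sign}P_l$. Then $|\psi_l|\le3$ and $\int\psi_lP_l=\|P_l\|_1$. Bernstein's inequality gives $|\psi_l'|\le CR$.

The $a_l$ are $c/R$-separated. Hence $\phi(a_l,b)=b^{a_l}\Gamma(a_l)^{-1}\psi_l(b)$ is $CR$-Lipschitz on the support of $\sigma$. Since $\int\phi\,d\sigma=\|\mu\|\ge c$, we obtain $W_1(G,G')\ge c/R$. Taking $R=\lceil\sqrt{2L}\rceil$ proves (a).

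*Step 4.* For (b), we may assume (3) in all cases. Indeed, if $\overline a-\underline a<1$, increase $\overline a$ by $\varepsilon=(1-\overline a+\underline a)/2$. Canonical forms are unchanged, and (3) now holds with $M=1/\varepsilon$.

Let $\sigma=G^*-G'^*$, with $\mu$ as in (4), and consider the entire function
$$\Phi(u)=\int\exp(au-be^u)\,d\mu(a,b).$$
On the real line, $\int|\Phi|\le2e^{-L}$ and $|\Phi'|\le C$. Hence $|\Phi|\le Ce^{-L/2}$ there.

Let $R_1,R_2\ge L^{1/8}$ satisfy $R_1R_2\le\kappa L$, where $\kappa\in(0,1)$ is a small constant. Put $U=\log(2R_2)+1$. On $\{\operatorname{Re}u\le U\}$ we have $|\Phi|\le e^{CR_2}$. The real axis cuts this half-plane into two quadrants. In each, the harmonic measure of the real side at $u$ is
$$\frac2\pi\arctan\frac{U-\operatorname{Re}u}{|\operatorname{Im}u|}.$$
For $\kappa$ small enough, the two-constants theorem therefore gives

$$|\Phi(u)|\le\exp(CR_2-cL/R_1)\le e^{-R_2}\quad\text{if }\operatorname{Re}u\le\log(2R_2),\ |\operatorname{Im}u|\le10R_1.\tag{10}$$

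*Step 5.* Let $\chi\ge0$ be smooth and 1-periodic, vanish near $\overline a+\mathbb Z$, and satisfy $\|\chi^{(j)}\|_\infty\le C_j(R_1L^{-1/8})^j$ for all $j\ge0$. We claim that

$$\int\chi(a)e^{\mathrm i\xi a+\mathrm i\eta b}e^{-b}\,d\mu=O(L^{-\infty})\qquad\text{for }|\xi|\le R_1,\ |\eta|\le R_2.\tag{11}$$

Write $\Delta_l=(\overline a-l-1,\overline a-l]$. Take $w=e^u$ with $1\le|w|\le2R_2$, $\operatorname{Re}w\ge-1$ and $|\operatorname{Im}u|\le\pi$. Let $g$ be the smooth 1-periodic function equal to $\chi(a)e^{(\mathrm i\xi-u)a}$ on $\Delta_0$, and let $g_k$ be its Fourier coefficients. Then
$$\int g(a)e^{au-bw}\,d\mu=\sum_{k\in\mathbb Z}g_k\,\Phi(u+2\pi\mathrm ik).$$

For $|k|\le R_1$, use (10) and $|g_k|\le CR_2$. For $|k|>R_1$, use $|\Phi(u+2\pi\mathrm ik)|\le CL^{\overline a}$ together with
$$|g_k|\le C_jR_2\big(R_1L^{-1/8}/|k|\big)^j,$$
which follows from $j$ integrations by parts. The sum is therefore $O(L^{-\infty})$.

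On $\Delta_l$ we have $g(a)e^{au}=\chi(a)e^{\mathrm i\xi(a+l)}w^{-l}$. For $l\ge1$, the part of $\mu$ over $\Delta_l$ is carried by $\{b=\overline b\}$. Writing $m_l=\int_{a\in\Delta_l}\chi(a)e^{\mathrm i\xi a}d\mu$, we have shown that

$$\int_{a\in\Delta_0}\chi(a)e^{\mathrm i\xi a-bw}\,d\mu+e^{-\overline bw}\sum_{l=1}^Je^{\mathrm i\xi l}m_lw^{-l}=O(L^{-\infty}).\tag{12}$$

The first term is entire in $w$. Multiplying (12) by $e^{\overline bw}w^{l-1}$ and integrating over $|w|=1$ thus gives $m_l=O(L^{-\infty})$ for each $l\ge1$. Now (12) with $w=1-\mathrm i\eta$ bounds the contribution of $\Delta_0$ to (11). The contribution of $\Delta_l$ is $e^{(\mathrm i\eta-1)\overline b}m_l$. This proves (11).

*Step 6.* Let $\phi$ have supremum norm and Lipschitz constant $O(1)$ on $\Theta$. Apply (7) to $\psi=\phi\,\Gamma(a)b^{-a}e^b$ and use (11):

$$\Big|\int\chi\phi\,d\sigma\Big|\le\frac C{\min(R_1,R_2)}\int\chi\,d|\sigma|+O(L^{-\infty}).\tag{13}$$

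Moreover, $|\sigma|\le2G^*-\sigma$, and $G$ and $G^*$ agree on 1-periodic functions of $a$. So every continuous 1-periodic $\chi\ge0$ satisfies

$$\int\chi\,d|\sigma|\le2\int\chi\,dG+\Big|\int\chi\,d\sigma\Big|.\tag{14}$$

Fix a smooth nonincreasing function $\vartheta$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put
$$\chi_3=\vartheta(L^{1/2}d(a)),\qquad\chi_2=\vartheta(L^{1/4}d(a))-\chi_3,\qquad\chi_1=1-\chi_2-\chi_3.$$

For $\chi_1$, take $R_1=R_2=(\kappa L)^{1/2}$. Then (13) gives $|\int\chi_1\phi\,d\sigma|\lesssim L^{-1/2}$.

For $\chi_2$, take $R_1=\kappa L^{3/4}$ and $R_2=L^{1/4}$. Combining (13) for $\phi=1$ with (14) and (3) gives $\int\chi_2\,d|\sigma|\lesssim L^{-1/4}$. A second use of (13) gives $|\int\chi_2\phi\,d\sigma|\lesssim L^{-1/2}$.

Since $\sigma(\Theta)=0$, these two bounds with $\phi=1$ imply $|\int\chi_3\,d\sigma|\lesssim L^{-1/2}$. By (14) and (3), $\int\chi_3\,d|\sigma|\lesssim L^{-1/2}$.

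Adding the three parts gives $|\int\phi\,d\sigma|\lesssim L^{-1/2}$. Kantorovich duality completes the proof. $\square$

**Proof of Proposition 2.2.** (a) We construct dual certificates, as in super-resolution [4]. Let $\mathcal V$ be the space of functions $\theta\mapsto\int\varphi(x)f(x|\theta)\,dx$, with $\varphi$ continuous and compactly supported in the sample interval. Each $v\in\mathcal V$ satisfies
$$\Big|\int v\,d(G-G_0)\Big|\le C_vV(p_G,p_{G_0}).$$
Since $\Theta$ is determining, the Hahn–Banach theorem shows that $\mathcal V$ is dense in $C^\infty(O)$. Consequently, elements of $\mathcal V$ can take arbitrary values and gradients at the atoms $\theta_1^0,\dots,\theta_{k_0}^0$ of $G_0$.

Let $\delta(\theta)$ be the distance to the nearest atom. Approximate $\prod_j\|\theta-\theta_j^0\|^2$ in $C^2(\Theta)$ by an element of $\mathcal V$. A small correction within $\mathcal V$ makes the values and gradients at the atoms zero. By Taylor's formula, the resulting function $v$ satisfies $v\ge c\delta^2$ on $\Theta$. Hence $\int\delta^2dG\lesssim V(p_G,p_{G_0})$, with constants now depending on $G_0$.

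Next choose $v_j\in\mathcal V$ equal to 1 at $\theta_j^0$ and to 0 at the other atoms, with zero gradient at every atom. Let $\mathcal C_j$ be the Voronoi cells of the atoms. Then $|v_j-1_{\mathcal C_j}|\le C\delta^2$, so $|(G-G_0)(\mathcal C_j)|\lesssim V(p_G,p_{G_0})$. The claim follows from
$$W_2^2(G,G_0)\lesssim\int\delta^2dG+\sum_j|(G-G_0)(\mathcal C_j)|.$$

(b) Take for $O$ a slightly larger open rectangle, still of width less than one. Suppose $\langle\mu,e^{au-be^u}\rangle=0$ for all real $u$. By analyticity it vanishes for all complex $u$. Replacing $u$ by $u+2\pi\mathrm ik$ shows that the distribution $\varphi\mapsto\langle\mu,\varphi(a)e^{au-be^u}\rangle$ has all Fourier coefficients zero. It is supported in an interval shorter than one, so it vanishes. Thus $\langle\mu,e^{az-bw}\rangle=0$ for all $z$ and all $w\ne0$, and $\mu=0$. $\square$

### 4.2. Beta-type mixtures

Let $T_j(x)=\log|x-x_j|$ on $(0,1)$, continued analytically to $\Omega=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. Further continuation around $x_j$ adds $2\pi\mathrm ie_j$ to $T$. All continuations together form the connected Riemann surface
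$$\mathcal S=\{z\in\mathbb C^m:\ e^{z_j}=\epsilon_j(e^{z_1}-x_j)\text{ for all }j\},$$
where $\epsilon_j$ is the sign of $x-x_j$ on $(0,1)$. The map $x=e^{z_1}$ makes $\mathcal S$ a covering of $\mathbb X=\mathbb C\setminus\{x_1,\dots,x_m\}$. We call $T(\Omega)+2\pi\mathrm ik$ the *sheet* with label $k\in\mathbb Z^m$.

Let $D\subset D'$ be the closed discs with center $1/2$ and radii $1/12$ and $1/4$. Fix $\rho>0$ so small that the discs $\{|x-x_j|\le\rho\}$ are disjoint from each other and from $D'$.

Given $G,G'\in\mathcal P(\Theta)$, put $\mu=(G-G')/Z$ and $F(z)=\int e^{\theta\cdot z}d\mu(\theta)$. The following replaces (10).

**Proposition 4.1.** *There is $\kappa>0$ with the following property. If $L$ is large, $V(p_G,p_{G'})\le e^{-L}$ and $R=(\kappa L\log L)^{1/m}$, then*
$$|F(T(x)+2\pi\mathrm ik)|\le e^{-R}\qquad\text{for all }x\in D,\ |k|\le R.$$

*Proof.* We estimate harmonic measure on $\mathcal S$ through the windings of planar Brownian motion, which were studied in [12]. Step 1 is the discretization of Lyons and Sullivan [13].

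*Step 1.* Let $B_t$ be planar Brownian motion started uniformly on $\partial D'$. Let $\zeta_t$ be its lift to $\mathcal S$, started on sheet $k$. A *round* runs until $B$ hits $D$, at a point $y$, and then until it hits $\partial D'$, at a point $y'$. The Poisson kernel $P(y,y')$ of $D'$, relative to the uniform law, is at least $1/2$. Mark the round with probability $1/(2P(y,y'))$. Given the past up to $y$, the round is marked with probability $1/2$, and if it is marked then $y'$ is uniform.

Let $\tau_j$ be the end of the $j$th marked round, and let $S_j$ be the label of the sheet at that time. Call the periods between the times $0,\tau_1,\tau_2,\dots$ *cycles*. The label does not change inside $D'$. Hence $(S_j)$ is a random walk on $\mathbb Z^m$ started at $k$. Let $Q$ be its step law and $Q_j$ the $j$-fold convolution of $Q$. Complex conjugation shows that $Q$ is symmetric.

*Step 2.* Let $\Lambda=\{T(x):0<x<\rho\}$. We claim that, for all $l\in\mathbb Z$ and $j\le m$,

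$$Q(le_j)\ge\frac c{1+l^2},\qquad\mathbb P(\text{a cycle started on sheet }le_1\text{ meets }\Lambda)\ge\frac c{1+|l|}.\tag{15}$$

With probability at least $c$, the path first travels within $\Omega\setminus D$ to a fixed compact disc in the open upper half of $\{|x-x_j|<\rho\}$. Each component of $\mathcal S$ over $\{0<|x-x_j|<\rho\}$ is, in the coordinate $z_j$, the half-plane $\operatorname{Re}z_j<\log\rho$. By conformal invariance, the exit point from this half-plane has a Cauchy law.

Fix a compact arc of the open upper semicircle. With probability at least $c/(1+l^2)$, the path exits over this arc with its label changed by $le_j$. With probability at least $c$, it then reaches $D$ within $\Omega$ and the round is marked. This proves the first bound.

For the second bound, the half-plane entered from sheet $le_1$ near $x_1=0$ contains $\Lambda$ as its real half-axis. The entry point is at distance at least $c$ from the boundary and has imaginary part $O(1+|l|)$. The formula for harmonic measure in a quadrant, used for (10), gives the bound.

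*Step 3.* Define
$$H(x)=C_1+\sum_{j=1}^m\log\frac{\max\{|x-1/2|,1/12\}^2}{|x-x_j|},$$
with $C_1$ so large that $H\ge1+\sum_j\big|\log|x-x_j|\big|$. This function is harmonic on $\mathbb X\setminus D$ and bounded on $D'$. Let $\varrho_r\uparrow\infty$ be the exit times of $B$ from compact sets exhausting $\mathbb X$.

Stopped at any stopping time not exceeding $\varrho_r$, the change of $H(B)$ in the first part of a round is bounded and has mean zero. The change in the second part is at most $C$, independently of $r$. The expected number of rounds up to $\tau_N$ is $2N$. Therefore

$$E\,H(B_\varsigma)\le CN\qquad\text{for every stopping time }\varsigma\le\tau_N\wedge\varrho_r.\tag{16}$$

We now follow the usual proof of Kolmogorov's weak-type inequality. Start on sheet 0, let $s$ be large, and let $z$ be a coordinate of $\zeta$. Stop at $\tau_N\wedge\varrho_r$, or earlier if $z$ leaves the square $|\operatorname{Re}z|,|\operatorname{Im}z|<s$. Since $\operatorname{Re}z^2$ is harmonic and $|\operatorname{Re}z|\le H$, the stopped value satisfies
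$$E|z|^2\le C+2E(\operatorname{Re}z)^2\le C+2sE|\operatorname{Re}z|\le CsN.$$
Letting $r\to\infty$, we find that $z$ leaves the square before $\tau_N$ with probability at most $CN/s$. Thus $Q_N$ gives mass at least $1/2$ to $\{|k|\le CN\}$. By symmetry and the Cauchy–Schwarz inequality,
$$Q_{2N}(0)=\sum_kQ_N(k)^2\ge cN^{-m}.$$

*Step 4.* By (15), the real characteristic function of $Q$ satisfies $1-\widehat Q(t)\ge c|t|$ on $[-\pi,\pi]^m$. It also satisfies $\widehat Q\ge2Q(0)-1>-1$. Hence $|\widehat Q(t)|\le e^{-c|t|}$. Fourier inversion gives
$$Q_j(k)\le Cj^{-m},\qquad|Q_j(k)-Q_j(0)|\le C|k|j^{-m-1}.$$
Combining this with Step 3, there is $\varepsilon>0$ such that

$$Q_j(k)\ge cj^{-m}\qquad\text{for even }j\ge2\text{ and }|k|\le\varepsilon j.\tag{17}$$

Let $\psi(le_1)=c/(1+|l|)$ as in (15), and let $\psi=0$ off this axis. Using independent coins, declare some of the cycles that meet $\Lambda$ *successful*, so that a cycle started on sheet $k$ succeeds with probability exactly $\psi(k)$. Since $\Lambda$ does not lie over $D'$, each cycle still starts uniformly, given all earlier labels and successes.

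Let $Y$ count the successes in the first $N=\lceil4R/\varepsilon\rceil$ cycles. For $|k|\le R$, apply (17) to the even $j\in[N/2,N)$:
$$E_kY\ge\sum_{j<N}\sum_{|l|\le R}Q_j(le_1-k)\psi(le_1)\ge cR^{1-m}\log R.$$
From any starting sheet, Hölder's inequality bounds the expected total number of successes by
$$\|\psi\|_{3/2}\sum_{j\ge0}\|Q_j\|_3\le C\sum_{j\ge0}(1+j)^{-2m/3}<\infty,$$
where we use $m\ge2$. The Markov property after the first success gives $E_kY\le C\,\mathbb P_k(Y\ge1)$. Writing $\tau_\Lambda$ for the hitting time of $\Lambda$, we conclude that

$$\mathbb P_k(\tau_\Lambda\le\tau_N)\ge cR^{1-m}\log R\qquad\text{for }|k|\le R.\tag{18}$$

*Step 5.* The function $v=\max\{\log|F|,-L\}$ is continuous and subharmonic on $\mathcal S$, and $v\le CH(x)$. On $(0,1)$,
$$F(T(x))=(p_G-p_{G'})(x)\prod_j|x-x_j|.$$
So on $u<\log\rho$, the function $F(T(e^u))$ has $L^1$ norm $O(e^{-L})$ and a bounded derivative. Hence $v\le C-L/2$ on the closure of $\Lambda$.

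Apply optional stopping to $v(\zeta_t)$ at $\tau_\Lambda\wedge\tau_N\wedge\varrho_r$, up to which it is a bounded submartingale. Use (16) and (18), and let $r\to\infty$. For small $\kappa$ and large $L$,
$$E_k\,v(\zeta_0)\le CR-cLR^{1-m}\log R\le-4R.$$
The left side is the mean of $v$ over $\partial D'$ on sheet $k$. Over $D'$ we have $v\le C$, and the Poisson kernel from a point of $D$ is at least $1/2$. Hence $v\le C-2R\le-R$ over $D$ on that sheet. $\square$

**Proof of Theorem 3.1.** Suppose $I_j$ and $I_l$, with $j\ne l$, both have length at least one. The identity
$$\epsilon_j|x-x_j|-\epsilon_l|x-x_l|=x_l-x_j$$
gives a linear relation among the kernels at three points $\theta,\theta+e_j,\theta+e_l$ of $\Theta$. Its coefficients sum to zero, as integration in $x$ shows. Its normalized positive and negative parts are thus distinct mixing measures with the same mixture.

From now on, suppose that all sides except possibly $I_{j_0}$ are shorter than one. A prime on a vector denotes its coordinates other than $j_0$.

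*Identifiability.* Let $F$ be the Laplace transform of a distribution supported near $\Theta$. If $F$ vanishes on $T((0,1))$, then it vanishes on $\mathcal S$. The Fourier series argument of Proposition 2.2(b), applied in $\theta'$, shows that $F(z)=0$ whenever $z_{j_0}\in T_{j_0}((0,1))$. Hence $F=0$. So $\Theta$ is determining, and in particular $\mathcal P(\Theta)$ is identifiable.

*Lower bound.* Use the change of variable $x=e^s/(1+e^s)$. The transformed kernel behaves like $e^{\theta_1s}$ and $e^{-\theta_2s}$ at the two ends. It has the analytic extension used in Lemma 2.1, so that lemma holds for (6) with the same proof.

Choose $\dim E_L+2$ points of $\Theta$ that are $c(L\log L)^{-1/m}$-separated. They carry a signed measure $\sigma$ with $\sigma(\Theta)=0$, $\int\tilde f_L(\cdot|\theta)\,d\sigma=0$ and $\|\sigma\|=2$. Then
$$V(p_{\sigma^+},p_{\sigma^-})\le e^{-L},\qquad W_1(\sigma^+,\sigma^-)\ge c(L\log L)^{-1/m}.$$

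*Upper bound.* Suppose $V(p_G,p_{G'})\le e^{-L}$, and let $F$ and $R$ be as in Proposition 4.1. Let $\mathcal K\subset\mathcal S$ be a lift of one turn of the circle $|x-x_{j_0}|=\rho$, along which $z_{j_0}=\log\rho+\mathrm it$ with $0\le t\le2\pi$.

The functions $F(\cdot+2\pi\mathrm ik)$ are uniformly bounded on a fixed relatively compact domain of $\mathcal S$ containing $\mathcal K$ and $T(D)$. By Proposition 4.1 and the two-constants theorem,
$$|F(z+2\pi\mathrm ik)|\le Ce^{-cR}\qquad\text{for }z\in\mathcal K,\ |k|\le R.$$

Given $|\xi|\le R$, choose $z\in\mathcal K$ and $|k_{j_0}|\le R$ with $z_{j_0}+2\pi\mathrm ik_{j_0}=\log\rho+\mathrm i\xi_{j_0}$. Fix a smooth function $\chi(\theta')$ that equals 1 on $\prod_{j\ne j_0}I_j$ and is supported in an open cube of side one. On this cube, the Fourier coefficients $g_{k'}$ of $\chi(\theta')e^{\theta'\cdot(\mathrm i\xi'-z')}$ are bounded by $C_q(1+|\xi'-2\pi k'|)^{-q}$ for every $q$. Splitting the sum below at $|k'|=R$, we get
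$$\int e^{\mathrm i\xi\cdot\theta}\rho^{\theta_{j_0}}d\mu=\sum_{k'}g_{k'}F(z+2\pi\mathrm ik)=O(L^{-\infty}).$$
Apply (7) to $\phi Z\rho^{-\theta_{j_0}}$, where $\phi$ is 1-Lipschitz and vanishes at a point of $\Theta$. This gives
$$W_1(G,G')\le C/R\le C(L\log L)^{-1/m}.$$

The three statistical statements now follow as in Section 2.4. $\square$

### 4.3. Sufficient statistics with rational derivatives

**Proof of Theorem 3.2.** We have $\partial_\theta^\alpha f=f\cdot(T^\alpha+\text{terms of lower degree in }T)$. So (iv) fails exactly when $P(T(x))\equiv0$ for some nonzero real polynomial $P$.

(i)⇒(ii). Let $W\subset\mathbb C^m$ be spanned by the residue vectors of $T'$ at its finite poles. The function $v\cdot T$ is rational exactly when $v$ annihilates these vectors. Since $W$ is invariant under conjugation, it has codimension $d_0$. Choose a basis $(\omega_j)$ of $W$ among the residue vectors multiplied by $2\pi\mathrm i$. Choose $\varepsilon$ with $2\varepsilon\|\omega_j\|<\pi$ for all $j$.

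Let $\mu$ be a distribution supported within distance $2\varepsilon$ of a point $\theta_0$, and suppose it annihilates every $e^{\theta\cdot T(x)}$. The entire function $F(z)=\langle\mu,e^{(\theta-\theta_0)\cdot z}\rangle$ has exponential type at most $2\varepsilon$. Continuing around the poles gives
$$F\Big(T(x)+\sum_jk_j\omega_j\Big)=0$$
for all integers $k_j$ and all $x$ in a complex disc.

By Carlson's theorem, an entire function of exponential type less than $\pi$ that vanishes on $\mathbb Z$ is zero. Applying it to one $k_j$ at a time shows that $F=0$ on $T(x)+W$. If $d_0=0$, this set is $\mathbb C^m$. If $d_0=1$, then $W=\{z:v\cdot z=0\}$ with $v\cdot T$ nonconstant, so these sets fill an open subset of $\mathbb C^m$. In either case $F=0$, and hence $\mu=0$.

(ii)⇒(iii). Take a small ball, and apply the definition of a determining set to $(G-G')/Z$.

(iii)⇒(iv). This is an obstruction of the kind studied in [11]. Suppose $P(T)\equiv0$ with $P\ne0$. Take a smooth $\varphi\ne0$ with compact support in the interior of $\Theta$, and put $\sigma=Z(\theta)\,[P(-\partial)\varphi](\theta)\,d\theta$. Then $\sigma\ne0$, and integration by parts gives $p_\sigma=0$. In particular $\sigma(\Theta)=0$, so the normalized measures $\sigma^\pm$ contradict (iii).

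(iv)⇒(i). Any two rational functions of one variable are algebraically dependent. If $d_0\ge2$, this yields a nonzero polynomial $P$ with $P(T)\equiv0$. $\square$
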